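\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Da}{\Delta_{\mathrm{att}}}
\newcommand{\Ds}{\Delta_{\mathrm{stat}}}

\begin{document}
\title{Securing Federated Learning against Intermittent Poisoning:\\ An Entropy Law for the Minimax Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately a smooth strongly convex model can be trained by Federated Learning (FL) when clients are compromised and released over time. The answer holds for every prescribed profile of attack durations, every finite moment order $k\ge2$ of the gradient noise, and every fixed fraction of simultaneous attackers below one half. It contains an entropy term: attacks on different time scales reinforce each other, and their joint damage can exceed the sum of their separate damages by a factor of order $\sqrt{\log\log Q}$, where $Q$ is the number of samples per client. We attain this error with a dimension-free, accelerated reputation scheme, and we prove the matching lower bound by censoring likelihood ratios one time scale after another. For a fixed set of attackers, the result replaces the convergence theorem of Chu et al.\ by an order-optimal one.
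\end{abstract}

\section{Introduction}

A device that takes part in FL need not be honest or malicious for life. It may be infected, label data falsely for a while, recover, and be infected again. A server that forgets the past cannot notice a small persistent bias. A server that never forgives may end up with nobody to listen to.

Chu et al.~\cite{chu} address this with reputation scores that decay over a sliding window. Their main theorem bounds the distance to the optimum for $M$ clients, each with $Q$ samples, of which a fraction $p$ is malicious. The bound has two limitations. It does not vanish as the amount of data grows. It also does not depend on when, or for how long, the attackers act, although this is what a reputation is meant to exploit.

\noindent\textbf{Our Contributions:} We give a new reputation scheme and show that its error is optimal for each profile of attack durations. Suppose that the attack consists of $K_j$ episodes of length about $2^j$, for $j=0,1,\dots$. Put $n=MQ$, $K=\sum_jK_j$, $A_j=2^{j/2}K_j$ and $A=\sum_jA_j$. For a $\mu$-strongly convex loss whose gradient noise has $k$-th moment at most $\sigma^k$, the minimax error at confidence $1-\xi$ is of order
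\begin{equation}\label{eq:rate}
\mathcal R_\xi(\bK)=\frac{\sigma}{\mu}\left[\sqrt{\frac{\log(10/\xi)}{n}}+\Big(\frac Kn\Big)^{1-1/k}+\frac{\mathcal C(\bK)}{n}\right],
\qquad
\mathcal C(\bK)=\sum_{j:A_j>0}A_j\sqrt{\log\frac{eA}{A_j}} .
\end{equation}
The side conditions, stated in Theorem~\ref{th:minimax}, ask for logarithmically many clients and for enough rounds to forget the initial point.

\noindent\textbf{Our findings:} We:
\begin{itemize}
\item Prove accelerated linear convergence to an error governed by the episodes that actually occur. The bound is free of the dimension, and every client may be compromised at some time (Theorem~\ref{th:upper}).
\item Show that \eqref{eq:rate} is attained and cannot be improved, with no logarithmic gap, even by a server that sees all the data (Theorem~\ref{th:minimax}).
\item Obtain the optimal error, of order $(MQ)^{-1/2}+p/\sqrt Q+(p/Q)^{1-1/k}$, against a fixed set of attackers, in a number of rounds that is logarithmic in the data size (Corollary~\ref{co:static}).
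\item Show that at confidence $1-1/n$ or higher, \eqref{eq:rate} can be attained without knowing the profile (Corollary~\ref{co:adaptive}).
\end{itemize}

Section~\ref{sec:background} reviews earlier results. Section~\ref{sec:method} describes the method and states its guarantees, Section~\ref{sec:evaluation} compares them with known bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{A Convergence Theorem for Reputation-Based Aggregation}

For an $L$-smooth strongly convex loss with $d$ parameters and learning rate $r<1/L$, Theorem~1 of~\cite{chu} states that, with high probability,
\[
\|w^t-w^*\|\le(1-Lr)^t\|w^0-w^*\|+\frac{\sqrt d}{L}\Delta_1+\frac1L\Delta_2,
\qquad
\Delta_2=\tilde O\Big(\frac p{\sqrt Q}+\sqrt{\frac d{MQ}}+\frac1Q\Big).
\]
The explicit formula for $\Delta_1$ is at least $\varpi(M-1)$ for every $Q$, where $\varpi$ is a rescaling threshold.

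Two points matter when comparing with this bound. First, its contraction step inserts an upper bound on $\|\nabla\cL\|^2$ into a term with the negative coefficient $r^2-2r/(L+\mu)$. We therefore read the bound with $\mu$ in place of $L$; Theorem~\ref{th:minimax} shows that the factor $1/\mu$ is necessary. Second, $\Delta_2$ is taken from Yin et al.~\cite{yin}, whose result needs identically distributed honest data and bounded skewness. We keep the first of these conditions. The second corresponds to $k=3$ below.

\subsection{Challenges in Developing an Optimal Reputation Scheme}

\noindent\textbf{From safe thresholds to tight ones:} A threshold that no honest client ever crosses costs a logarithmic factor. We suspend honest clients regularly. Since the weights of a round are fixed before its data are drawn, this causes no bias.

\noindent\textbf{From a trusted reference to recursive audits:} The server does not know the true gradient, and no client need be honest throughout. We therefore compare clients with auditors, and auditors with further auditors.

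\noindent\textbf{From forgetting to pardoning:} Short attacks can ruin the records of all clients. The server must forgive enough to keep working, and the total amount forgiven must be bounded by what the attacker has spent.

\subsection{Related Work}

\noindent\textbf{Fixed attackers:} Yin et al.~\cite{yin} analyse the median and the trimmed mean, and prove the lower bound $p/\sqrt Q$. Alistarh et al.~\cite{alistarh} attain $p/\sqrt Q+1/\sqrt{MQ}$ up to logarithms, in any dimension, for almost surely bounded noise. They leave bounded skewness open. The idea of monitoring running sums of gradients, and of their inner products with the iterates, is theirs. Under bounded variance, momentum~\cite{karimireddy} and acceleration~\cite{shi} give a dependence on $\sqrt p$. Zhu et al.~\cite{zhu} bound the spectral norm of the noise covariance, which leads to rates that are not comparable with ours.

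\noindent\textbf{Heavy tails:} Minsker~\cite{minsker} studies mean estimation with few moments under adversarial contamination. For a univariate mean with contaminated batches, Ng, Berrett and Yu~\cite{ng} identify the cost $p/\sqrt Q+(p/Q)^{1-1/k}$ up to polylogarithmic factors. The form of the rate in Corollary~\ref{co:static} is thus known from their work. Our additions there are the absence of logarithms and the extension to optimisation in any dimension.

\noindent\textbf{Changing attackers:} Mobile adversaries go back to Ostrovsky and Yung~\cite{ostrovsky}. SafeguardSGD~\cite{allenzhu} allows identities to change between fixed windows. The closest work is DynaBRO, by Dorfman et al.~\cite{dorfman}, which allows changes at any time. It assumes bounded noise and loses logarithmic factors. It measures an attack by the number of iterations, each of random length, in which identities change, so its bounds do not describe the effect of episode lengths. Analyses such as~\cite{zhu} also let the liars change, but assume that all stored data remain clean. In our model the data collected during an episode are lost.

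\noindent\textbf{Tools:} Our test is a CUSUM statistic~\cite{page}. The audit trees are inspired by recursive Byzantine agreement~\cite{pease}, and the common pardon by weighted caching~\cite{young}. The optimiser is Lan's accelerated method with restarts~\cite{lan,ghadimi}, and we normalise by the largest distance travelled as in~\cite{ivgi}. The lower bound iterates Huber's least favourable pair~\cite{huber} and ends with a standard two-point argument~\cite{cgr}.

\section{A Robust FL Method for Intermittent Attacks}\label{sec:method}

\subsection{FL Framework}

Table~\ref{tab:notation} lists the main symbols. Norms are Euclidean, $[M]=\{1,\dots,M\}$, and $C,c$ denote positive absolute constants. The server seeks the minimiser $w^*$ of $\cL(w)=\E f(w;X)$ over a closed convex set $\mathcal W\subseteq\mathbb R^d$, starting from $w^0\in\mathcal W$.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
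\centering
\begin{tabular}{ll}
\toprule
$M$, $T$, $Q$ & number of clients, of rounds, and of samples per client\\
$p$, $\epsilon$ & bound on the fraction of simultaneous attackers, and margin below $1/2$\\
$\ell_e$ & length of episode $e$, in rounds\\
$\tau$, $\pi$ & clipping level, and weights on time scales\\
$i(v)$, $|v|$, $v^-$ & label, depth and parent of a node $v$\\
$P_t(v)$, $\delta_t$ & trust placed in $v$, and pardon granted, in round $t$\\
\bottomrule
\end{tabular}
\end{table}

There are $T\ge2$ rounds. In round $t$ the server broadcasts $x_t\in\mathcal W$. Every client $i$ draws fresh data and obtains a clean gradient $\nabla_t+\nu_{i,t}$, where $\nabla_t=\nabla\cL(x_t)$. Given the history $\cF_{t-1}$, the vectors $\nu_{1,t},\dots,\nu_{M,t}$ are independent and centred.

The adversary sees the history, the state of the server and all clean gradients of the round. It then chooses a set $\cB_t$ of at most $pM$ clients, where $p\le\frac12-\epsilon$ and $0<\epsilon\le\frac14$. The report $g_{i,t}$ is arbitrary for $i\in\cB_t$ and is the clean gradient otherwise. We put $\cB_0=\emptyset$. An \emph{episode} is a maximal run of consecutive rounds in which a given client is compromised.

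\subsection{A Reputation Score with Pardons}

The scheme takes a noise level $\sigma>0$, a clipping level $\tau\ge3\sigma/\sqrt\epsilon$, and finitely many weights $\pi_j\ge0$ with $0<\sum_j\pi_j\le1$. Set
\[
q=\Big\lceil\frac{32}{\epsilon^{2}}\log\frac8\epsilon\Big\rceil,\qquad m=\Big\lceil\frac{\log T}{2\epsilon}\Big\rceil,\qquad F=100\cdot4^m mM^2,\qquad \beta=\log\frac{10^5q}\epsilon,
\]
\begin{equation}\label{eq:h}
\Lambda(\ell)=\min_{j:\pi_j>0}\Big\{\log\frac e{\pi_j}+\frac12\Big|\log\frac{\ell}{2^j}\Big|\Big\},\qquad
h(\ell)=48\beta\big(\tau+\sigma\sqrt{\ell\Lambda(\ell)}\big).
\end{equation}
The function $\Lambda$ is at least $1$ and is $\frac12$-Lipschitz in $\log\ell$. Hence the slope of $\log\sqrt{\ell\Lambda(\ell)}$ against $\log\ell$ lies in $[\frac14,\frac34]$, and $h$ is increasing and subadditive.

\subsubsection{Attack Detection Scheme}

In each round the server finds a smallest ball that is centred at a report and contains more than $M/2$ reports. It projects every report onto the ball of radius $4\tau$ with the same centre. Call the results $\tilde g_{i,t}$.

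Before training, the server builds $F$ complete $q$-ary trees of depth $m$, with roots at depth $0$. Each node $v$ gets an independent uniform label $i(v)\in[M]$. The labels are public. The \emph{pair} of a non-root node is $(i(v^-),i(v))$, and we think of the second client as auditing the first. The \emph{capacity} of $v$ is $c(v)=\frac4F(2/q)^{|v|}$.

Before round $t$ the server fixes trust values $P_t(v)\in[0,c(v)]$ and a linear map $\phi_t$ of norm at most $1$, both specified below. After the round it records, for each non-root node,
\begin{equation}\label{eq:ledger}
y_{v,t}=\frac{P_t(v)}{c(v)}\,\phi_t\big(\tilde g_{i(v^-),t}-\tilde g_{i(v),t}\big),\qquad\|y_{v,t}\|\le8\tau .
\end{equation}

\subsubsection{Reputation Model}

Round $t$ begins with a pardon $\delta_t\ge0$ that is common to all nodes. Write $\delta(I)=\sum_{t\in I}\delta_t$. A non-root node $v$ \emph{passes} in round $t$ if
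\begin{equation}\label{eq:pass}
\Big\|\sum_{r=u}^{t-1}y_{v,r}\Big\|\le|v|\,\big(h(t-u)+\delta((u,t])\big)\qquad\text{for all }1\le u<t .
\end{equation}
Roots always pass. A node is \emph{open} if it passes and either is a leaf or has at least $q/2$ open children. The server takes the smallest $\delta_t\ge0$ for which at least $F/4$ roots are open.

One unit of trust is split equally among the open roots. Each non-leaf node that receives trust splits it equally among its open children. The amount that reaches $v$ is $P_t(v)$, and it is at most $c(v)$. The reputation $\bar R_i^t$ of client $i$ is the total trust of the roots labelled $i$. The aggregated gradient is
\[
\hat g_t=\sum_{i=1}^M\bar R_i^t\,\tilde g_{i,t}.
\]

\subsubsection{Aggregation Algorithm}

Let $T_*=\lceil12\sqrt{L/\mu}\rceil$ and $S=\lfloor T/(2T_*)\rfloor$. Training runs through stages $s=S-1,\dots,0$ of $T_s=T_*+\lfloor T/2^{s+2}\rfloor$ rounds. These lengths add up to at most $T$.

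A stage starts with $w_0=z_0$ equal to the current model and uses $\gamma=\mu T_s^2/32$. Its $r$-th step, taken in global round $t$, is
\begin{equation}\label{eq:step}
x_t=\tfrac{r-1}{r+1}w_{r-1}+\tfrac2{r+1}z_{r-1},\qquad
z_r=\Pi_{\mathcal W}\big(z_{r-1}-\tfrac r\gamma\hat g_t\big),\qquad
w_r=\tfrac{r-1}{r+1}w_{r-1}+\tfrac2{r+1}z_r,
\end{equation}
where $\Pi_{\mathcal W}$ is the projection. The stage returns $w_{T_s}$. With $\varrho_r=\max_{u\le r}\|z_u-z_0\|$ and $0/0=0$, the map in \eqref{eq:ledger} is
\begin{equation}\label{eq:phi}
\phi_t(g)=\frac r{\sqrt3\,T_s}\Big(g,\ \frac{\langle g,z_{r-1}-z_0\rangle}{\varrho_{r-1}},\ g\otimes\mathbf e_t\Big),
\end{equation}
where $\mathbf e_t$ is the $t$-th basis vector of $\mathbb R^T$. Records are kept across stages. In unused rounds $\phi_t=0$. The final model is denoted by $w^T$.

Each client sends one vector per round. The forest has $M^2T^{O(\epsilon^{-1}\log(1/\epsilon))}$ nodes, and $\delta_t$ is either $0$ or the least value at which some node passes. For fixed $\epsilon$ the server therefore needs polynomial time, apart from the projections onto $\mathcal W$.

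\subsection{Theoretical Guarantees}

\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla\cL$ is $L$-Lipschitz on $\mathcal W$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
$\E[\|\nu_{i,t}\|^2\mid\cF_{t-1}]\le\sigma^2$ for all $i,t$.
\end{assumption}
\begin{assumption}[Convexity]\label{as:convex}
$\cL$ is $\mu$-strongly convex on $\mathcal W$.
\end{assumption}

Unlike~\cite{chu}, we need neither bounded gradients nor smoothness of the individual losses. Let $\psi(\tau)$ be a deterministic upper bound on $\E[\|\nu_{i,t}\|\one\{\|\nu_{i,t}\|>\tau\}\mid\cF_{t-1}]$. The choice $\sigma^2/\tau$ is always valid. We fix $\xi\in(0,\frac18]$, and $C_\epsilon$ denotes constants that are at most $C\epsilon^{-5}$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:convex} hold, and let
\begin{equation}\label{eq:M}
M\ge4\epsilon^{-1}\log(5T/\xi).
\end{equation}
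Against every adversary, with probability at least $1-\xi$,
\[
\|w^T-w^*\|\le4e^{-\frac T{20}\sqrt{\mu/L}}\,\|w^0-w^*\|+\frac{C_\epsilon}\mu(\Da+\Ds),
\]
where, with the sum running over the episodes that occur,
\[
\Da=\frac1{MT}\sum_e\Big(\tau+\sigma\sqrt{\ell_e\Lambda(\ell_e)}\Big),\qquad
\Ds=\sigma\sqrt{\frac{\log(10/\xi)}{MT}}+\frac{\tau\log(10/\xi)}{MT}+\psi(\tau).
\]
\end{theorem}

The remaining results assume that, for some $k\ge2$, the gradient of a single sample satisfies
\begin{equation}\label{eq:moment}
\E\|\nabla f(w;X)-\nabla\cL(w)\|^k\le\sigma^k\qquad\text{for all }w\in\mathcal W .
\end{equation}
Unless stated otherwise each round uses one sample, so that $T=Q$. Let $n=MQ$ and $J=\lfloor\log_2Q\rfloor$.

A \emph{profile} is a vector $\bK=(K_0,\dots,K_J)$ of nonnegative integers with $\sum_j2^jK_j\le pn$. An attack \emph{conforms} to $\bK$ if its compromised client--round pairs form a union of intervals, each within one client, which can be assigned to scales so that scale $j$ gets at most $K_j$ intervals, all shorter than $2^{j+1}$. Every attack conforms to its \emph{own profile}, in which $K_j$ counts the episodes with $2^j\le\ell_e<2^{j+1}$.

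\begin{theorem}\label{th:minimax}
Let $\bK$ be a profile, and let $K$, $A_j$, $A$ and $\mathcal R_\xi(\bK)$ be as in \eqref{eq:rate}.

(a) Suppose that Assumptions~\ref{as:smooth} and~\ref{as:convex}, \eqref{eq:M} and \eqref{eq:moment} hold. Take $\pi_j=A_j/A$ (any $\pi$ if $K=0$) and $\tau=3\epsilon^{-1/2}\sigma\big(n/(K+\log(10/\xi))\big)^{1/k}$. Against every adversary conforming to $\bK$, with probability at least $1-\xi$,
\[
\|w^T-w^*\|\le4e^{-\frac Q{20}\sqrt{\mu/L}}\,\|w^0-w^*\|+C_\epsilon\mathcal R_\xi(\bK).
\]

(b) Suppose that $K\le pM$ or $pM\ge\log(8Q)$. Let $\hat w$ be any estimator, even one that sees all $n$ samples after poisoning. For every $d\ge1$ and $L\ge\mu$ there are a quadratic problem on $\mathbb R^d$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:convex} and \eqref{eq:moment}, and an attack conforming to $\bK$, such that
\[
\mathbb P\big(\|\hat w-w^*\|\ge c\,k^{-1/2}\,\mathcal R_\xi(\bK)\big)\ge\xi .
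\]
The attack only overwrites samples and is chosen independently of the clean data.
\end{theorem}

\begin{corollary}\label{co:static}
Under the hypotheses of Theorem~\ref{th:minimax}(a), suppose that at most $pM$ clients are ever compromised. Let $2\log M\le T\le Q$, and let each round use $\lfloor Q/T\rfloor$ samples per client. For suitable $\tau$ and $\pi$, with probability at least $1-\xi$,
\[
\|w^T-w^*\|\le4e^{-\frac T{20}\sqrt{\mu/L}}\|w^0-w^*\|+C_{\epsilon,k}\frac\sigma\mu\left[\sqrt{\frac{\log(10/\xi)}{MQ}}+\frac p{\sqrt Q}+\Big(\frac pQ\Big)^{1-1/k}\right],
\]
where $C_{\epsilon,k}$ depends only on $\epsilon$ and $k$.
\end{corollary}

\begin{corollary}\label{co:adaptive}
Let the hypotheses of Theorem~\ref{th:minimax}(a) hold with $\xi'=\xi/n^{10}$ in place of $\xi$, and let $D_0\ge\|w^0-w^*\|$ be known. There is a method that knows nothing about the attack except $\epsilon$ and whose output satisfies, with probability at least $1-\xi$,
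\[
\|\hat w-w^*\|\le C_\epsilon\Big(e^{-\frac Q{20}\sqrt{\mu/L}}D_0+\mathcal R_{\xi'}(\bK)\Big),
\]
where $\bK$ is the attack's own profile. It runs polynomially many copies of the scheme on the same samples. If $\xi\le1/n$, then $\mathcal R_{\xi'}\le4\mathcal R_\xi$.
\end{corollary}

\begin{remark}
The error floor of Corollary~\ref{co:static} is optimal when $pM$ is an integer: apply Theorem~\ref{th:minimax}(b) with $K_J=pM$ and all other $K_j=0$. For $k=3$, the term $1/Q$ of~\cite{chu,yin} is replaced by $(p/Q)^{2/3}\le p/\sqrt Q+1/Q$, which vanishes with $p$. The term $\Delta_1$ and the factor $\sqrt d$ disappear. For $k=2$, the term $\sqrt{p/Q}$ is unavoidable.
\end{remark}

\begin{remark}
A single run needs no knowledge of the episode lengths. With $\pi_j=\frac12(J+1-j)^{-2}$ for $0\le j\le J$, an episode of length $\ell$ contributes $O(\tau+\sigma\sqrt{\ell\log\log(16Q/\ell)})/n$ to $\Da$.
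\end{remark}

\section{Performance Evaluation}\label{sec:evaluation}

Our evaluation is analytical; we report no experiments.

\subsection{Convergence and Accuracy}

Table~\ref{tab:compare} lists error floors for a fixed set of attackers. Corollary~\ref{co:static} reaches its floor $\mathcal R$ in $O(\sqrt{L/\mu}\,\log(2+\|w^0-w^*\|/\mathcal R)+\log M)$ rounds. The gradient methods in the first three rows need a number of rounds proportional to $L/\mu$.

\begin{table}[t]
\caption{Error floors for fixed attackers, with $\sigma,\mu,L,\epsilon,k,\xi$ treated as constants}\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
Result & Noise & Error\\
\midrule
Chu et al.~\cite{chu} & as in~\cite{yin} & $\sqrt d\,\Delta_1+\tilde O(p/\sqrt Q+\sqrt{d/n}+1/Q)$\\
Yin et al.~\cite{yin} & bounded skewness & $\tilde O(p/\sqrt Q+\sqrt{d/n}+1/Q)$\\
Alistarh et al.~\cite{alistarh} & bounded & $\tilde O(p/\sqrt Q+1/\sqrt n)$\\
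Ng et al.~\cite{ng}, univariate mean & $k$ moments & $\tilde\Theta(p/\sqrt Q+(p/Q)^{1-1/k}+1/\sqrt n)$\\
Corollary~\ref{co:static} & $k$ moments & $\Theta(p/\sqrt Q+(p/Q)^{1-1/k}+1/\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Resilience to Attacks}

\noindent\textbf{One time scale:} If all $K$ episodes have length about $\ell$, the attack costs $K\sqrt\ell/n+(K/n)^{1-1/k}$, in units of $\sigma/\mu$. This covers attackers that return periodically, as in the looping attack that~\cite{chu} studies experimentally.

\noindent\textbf{Many time scales:} Let $k\ge3$, $p=\epsilon=\frac14$ and $J\ge4$, assume \eqref{eq:M}, and take $K_j=\lfloor pM\sqrt Q\,2^{-j/2}/J\rfloor$ for $J/2\le j\le J$, with all other $K_j=0$. The attack costs of these scales, taken one at a time, add up to $\Theta(1/\sqrt Q)$. Used together, they cost
\[
\Theta\Big(\sqrt{\log\log Q}\,/\sqrt Q\Big).
\]
Thus the damage is not additive over time scales, even up to constants. The gap cannot be of larger order, since Jensen's inequality gives $\mathcal C(\bK)\le A\sqrt{\log(e(J+1))}$.

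\section{Conclusion}\label{sec:conclusion}

We have determined the minimax error of strongly convex FL for each profile of attack durations, and have shown that reputation-weighted averaging attains it.

The result has limits. Honest clients must share the same expected gradient. Each sample is used in one round only, so the initial error becomes negligible only when $Q$ exceeds $\sqrt{L/\mu}$ by a logarithmic factor. Our dependence on $\epsilon$ is worse than that of the median in~\cite{yin}, and we do not claim that it is sharp. Finally, the audit forest has polynomial size but is too large for deployment. Finding a practical scheme with the same guarantee remains open.

\appendix
\subsection{Proofs}

Lemmas~\ref{le:forest}--\ref{le:stage} give Theorem~\ref{th:upper}. Lemma~\ref{le:censor} is the main step of the lower bound.

\begin{lemma}\label{le:forest}
With probability at least $1-e^{-M}$ the labels have both of the following properties.

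(a) Let $B\subseteq[M]$, $i\in[M]$ and $0\le l\le j\le m$. Consider the depth-$j$ nodes whose path from the root has label $i$ at depth $l$ and labels in $B$ at the other $j$ depths. They form at most a fraction $\frac2M\max\{|B|/M,\frac14\}^j$ of the depth-$j$ nodes.

(b) Let $B\subseteq[M]$ and $G\subseteq[M]^2$ satisfy $|B|\le(\frac12-\frac{3\epsilon}4)M$ and $|G|\le\epsilon^2M^2/16$. Call a non-root node \emph{safe} if its pair is not in $G$ and has no member in $B$. Then at least $F/3$ trees have this property: if all safe nodes of the tree pass, its root is open.
\end{lemma}

\begin{lemma}\label{le:tail}
Let $(d_{i,r})_r$, for $i$ in a finite set, be martingale difference sequences in a Euclidean space with a common filtration. Suppose that, given the past, the $d_{i,r}$ are independent over $i$, with $\|d_{i,r}\|\le2\tau$ and second moments at most $\sigma^2$. Let $W_i$ be a fixed interval of at most $\ell_i$ steps, and let $x_i>0$. The probability that
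\[
\max_{\text{intervals }I\subseteq W_i}\Big\|\sum_{r\in I}d_{i,r}\Big\|\ge4\sigma\sqrt{\ell_ix_i}+4\tau x_i
\]
holds for all $i$ simultaneously is at most $\prod_i2e^{-x_i}$.
\end{lemma}

\begin{lemma}\label{le:aggregate}
Under Assumption~\ref{as:var} and \eqref{eq:M}, with probability at least $1-\xi$, every interval $I$ of rounds satisfies
\[
\Big\|\sum_{t\in I}\phi_t(\hat g_t-\nabla_t)\Big\|\le\mathcal E:=C\epsilon^{-4}\beta\,T(\Da+\Ds).
\]
\end{lemma}

\begin{lemma}\label{le:stage}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, on the event of Lemma~\ref{le:aggregate}, stage $s$ satisfies
$\|w_{T_s}-w^*\|\le\frac14\|w_0-w^*\|+42\,\mathcal E/(\mu T_s)$.
\end{lemma}

\begin{lemma}\label{le:censor}
Let $\eta_0,\dots,\eta_J\in[0,\frac1{10}]$, not all zero, and put $a_j=2^{-j/2}\eta_j$ and $a=\sum_ja_j$. There are a number
\[
\theta\ge\frac1{120}\sum_{j:a_j>0}a_j\sqrt{\log(ea/a_j)},
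\]
probabilities $\eta_j'\le\eta_j$ and laws $N_{j,\pm}$ for which the following procedure has the same output law for both signs. Draw $2^J$ independent samples from $\mathcal N(\pm\theta,1)$. Then, for $j=0,\dots,J$ in turn, overwrite each dyadic block of length $2^j$, independently with probability $\eta'_j$, by a fresh draw from $N_{j,\pm}$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{le:forest}}

(a) Within one tree the fraction lies in $[0,1]$ and has mean at most $b:=\frac1M\max\{|B|/M,\frac14\}^j$. Since $b\ge4^{-m}/M$ and the trees are independent, Chernoff's bound shows that the overall fraction exceeds $2b$ with probability at most $e^{-Fb/3}\le e^{-33mM}$. There are at most $2^MM(m+1)^2\le e^{4mM}$ choices of $(B,i,l,j)$.

(b) Let $U$ consist of the clients outside $B$ that are the first member of at most $\epsilon M/4$ pairs in $G$. Then $|U|\ge(\frac12+\frac\epsilon2)M$. Each $i\in U$ has at least $(\frac12+\frac\epsilon4)M$ partners $i'\in U$ with $(i,i')\notin G$.

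Call a node \emph{sound} if its label is in $U$ and it either is a leaf or has at least $q/2$ children that are safe and sound. We claim that a node with a given label in $U$ is sound with probability at least $1-\epsilon/8$. This holds for leaves. For any other node, by induction, the children are independently safe and sound with probability at least $(\frac12+\frac\epsilon4)(1-\frac\epsilon8)\ge\frac12+\frac\epsilon8$. Hoeffding's inequality bounds the failure probability by $e^{-q\epsilon^2/32}\le\epsilon/8$, which proves the claim.

A root is therefore sound with probability at least $\frac12$. Fewer than $F/3$ roots are sound with probability at most $e^{-F/18}\le e^{-22M^2}$. A sound root is open whenever all safe nodes of its tree pass. There are at most $2^{M+M^2}$ choices of $(B,G)$, and a union bound over both parts finishes the proof.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:tail}}

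We multiply the supermartingales of Pinelis~\cite{pinelis}. The Hessian of $z\mapsto\cosh\|z\|$ has norm at most $\cosh\|z\|$, and $\cosh\|z+z'\|\le e^{\|z'\|}\cosh\|z\|$. For $0<\lambda\le1/(2\tau)$ and an increment $d$ as in the lemma, Taylor's formula gives, conditionally on the past,
\[
\E\cosh(\lambda\|z+d\|)\le\cosh(\lambda\|z\|)\big(1+\E[e^{\lambda\|d\|}-1-\lambda\|d\|]\big)\le\cosh(\lambda\|z\|)\,e^{\lambda^2\sigma^2}.
\]
Put $\lambda_i=\min\{\sqrt{x_i/\ell_i}/\sigma,\,1/(2\tau)\}$ and $b_i=2\sigma\sqrt{\ell_ix_i}+2\tau x_i$. Let $Z_i$ be the running sum of $d_{i,r}$ over $W_i$, stopped when its norm first reaches $b_i$, and let $r_i$ be the number of terms summed so far. By conditional independence, $\prod_i\cosh(\lambda_i\|Z_i\|)e^{-\lambda_i^2\sigma^2r_i}$ is a supermartingale that starts at $1$.

An interval sum is a difference of two prefix sums. On the event of the lemma every $Z_i$ therefore reaches $b_i$, and the $i$-th factor ends at a value of at least
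\[
\tfrac12\exp(\lambda_ib_i-\lambda_i^2\sigma^2\ell_i)\ge\tfrac12\exp\big(\lambda_i(\sigma\sqrt{\ell_ix_i}+2\tau x_i)\big)\ge\tfrac12e^{x_i}.
\]
Markov's inequality completes the proof.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:aggregate}}

Fix labels as in Lemma~\ref{le:forest}; these fail with probability at most $e^{-M}\le\xi/5$. We will exclude four further events, each of probability at most $\xi/5$.

Call client $i$ \emph{marked} in round $t$ if $i\in\cB_{t-1}$. The marks, $P_t$ and $\phi_t$ are all $\cF_{t-1}$-measurable. The maximal marked runs of a client are its episodes, delayed by one round and cut off at $T$.

\noindent\textbf{Step 1: Clipping.} We have $\mathbb P(\|\nu_{i,t}\|>\tau\mid\cF_{t-1})\le\epsilon/9$. By Chernoff's bound, except with probability $T(e/9)^{\epsilon M}\le\xi/5$, every round has fewer than $\epsilon M$ clients with $\|\nu_{i,t}\|>\tau$. More than half of the reports are then within $\tau$ of $\nabla_t$. The ball chosen by the server has radius at most $2\tau$ and contains one of them, so its centre is within $3\tau$ of $\nabla_t$. Consequently $\|\tilde g_{i,t}-\nabla_t\|\le7\tau$ for all $i$, and reports within $\tau$ of $\nabla_t$ are unchanged.

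For all $i,t$ define
\[
\zeta_{i,t}=\nu_{i,t}\one\{\|\nu_{i,t}\|\le\tau\}-\E\big[\nu_{i,t}\one\{\|\nu_{i,t}\|\le\tau\}\mid\cF_{t-1}\big],\qquad
o_{i,t}=\tilde g_{i,t}-\nabla_t-\zeta_{i,t}.
\]
The $\zeta_{i,t}$ satisfy the hypotheses of Lemma~\ref{le:tail}. If $i\notin\cB_t$ and $\|\nu_{i,t}\|\le\tau$, then $\|o_{i,t}\|\le\psi(\tau)$. In all cases $\|o_{i,t}\|\le9\tau$. An unmarked client lies in $\cB_t$ only in the first round of an episode.

The number $N$ of pairs $(i,t)$ with $\|\nu_{i,t}\|>\tau$ satisfies $\E e^N\le\exp(2MT\psi(\tau)/\tau)$. Thus $N\le2MT\psi(\tau)/\tau+\log(5/\xi)$ except with probability $\xi/5$. Define
\[
D_i=\sum_{\text{episodes }e\text{ of }i}2h(\ell_e)+\sum_{t:\ i\text{ unmarked}}\|o_{i,t}\|,\qquad D=\sum_iD_i .
\]
The preceding bounds give
\begin{equation}\label{eq:D}
D\le C\beta MT(\Da+\Ds).
\end{equation}

\noindent\textbf{Step 2: Records grow slowly.} For every non-root node $v$ and every interval $[u,u']$,
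\begin{equation}\label{eq:cap}
\Big\|\sum_{r=u}^{u'}y_{v,r}\Big\|\le|v|\big(2h(u'-u+1)+\delta((u,u'])\big).
\end{equation}
Indeed, let $t$ be the last round of the interval with $P_t(v)>0$; if there is none, the sum is zero. The node passes in round $t$, so \eqref{eq:pass} bounds the terms before $t$. The term of round $t$ has norm at most $8\tau\le h(1)$, and later terms vanish.

\noindent\textbf{Step 3: False alarms are rare.} Let $E_{ii'}$ be the set of rounds in which $i$ or $i'$ is marked. Let $v$ have pair $(i,i')$, and let $\iota$ be either member. We say that $\iota$ raises an \emph{alarm} at $v$ in round $t$ if, for some $u<t$,
\begin{equation}\label{eq:alarm}
\Big\|\sum_{r\in[u,t-1]\setminus E_{ii'}}\frac{P_r(v)}{c(v)}\phi_r\zeta_{\iota,r}\Big\|>\frac{|v|}2h(t-u).
\end{equation}

Fix $t$. For $a=0,1,\dots$ put $\ell_a=4^a\tau^2/\sigma^2$, $\omega_a=\min\{\Lambda(\ell_a),2^a\}\ge1$ and $x_a=\beta|v|\omega_a$. Let $W_a$ consist of the last $\lfloor\ell_a\rfloor$ rounds before $t$, or all of them if there are fewer. Given $\ell=t-u$, take the least $a$ with $\ell\le\ell_a$. Since $\sigma\sqrt{\ell_a}=2^a\tau$,
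\[
4\sigma\sqrt{\ell_ax_a}+4\tau x_a\le8\beta|v|\sigma\sqrt{\ell_a\omega_a}\le\tfrac{|v|}2h(\ell).
\]
For $a=0$ the last step uses $\omega_0=1$. For $a\ge1$ it uses $\ell\le\ell_a\le4\ell$ and $\Lambda(\ell_a)\le2\Lambda(\ell)$. An alarm therefore implies the event of Lemma~\ref{le:tail} for some $(W_a,\ell_a,x_a)$.

By \eqref{eq:h},
\[
\sum_ae^{-2\omega_a}\le e^{-2}\sum_j\pi_j^2\sum_ae^{-|\log(\ell_a/2^j)|}+\sum_ae^{-2^{a+1}}\le\tfrac83e^{-2}+0.16<1 .
\]
As $x_a\ge\beta|v|-2+2\omega_a$, it follows that $\sum_a2e^{-x_a}\le15e^{-\beta|v|}$.

Let $N_i$ be the number of alarms raised by client $i$ in round $t$. By Lemma~\ref{le:forest}(a) with $B=[M]$, client $i$ occurs at most $4Fq^j/M$ times in the pairs of depth-$j$ nodes. For a set $V$ of clients, expand $\prod_{i\in V}N_i$ over the choice of one node and one $a$ for each client. Lemma~\ref{le:tail} applies to each term, because the clients are distinct and the coefficients in \eqref{eq:alarm} are predictable contractions. Hence
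\[
\E\prod_{i\in V}N_i\le\Big(\frac{60F}M\sum_{j\ge1}q^je^{-\beta j}\Big)^{|V|}\le\Big(\frac{120Fqe^{-\beta}}M\Big)^{|V|}.
\]

Call $i$ \emph{noisy} in round $t$ if $N_i>F/(12M)$. There are at most $(4e/\epsilon)^{|V|}$ sets of size $|V|=\lceil\epsilon M/4\rceil$. By Markov's inequality, the probability that one of them consists of noisy clients is at most $(5760e\,qe^{-\beta}/\epsilon)^{|V|}\le e^{-\epsilon M/4}$. By \eqref{eq:M}, except with probability $\xi/5$, every round has fewer than $\epsilon M/4$ noisy clients. The other clients raise at most $F/12$ alarms in total in each round.

\noindent\textbf{Step 4: The total pardon is small.} For a pair $(i,i')$ define a measure $\mathfrak m$ on rounds. For each maximal run $I'$ of $E_{ii'}$, it puts mass $2h(|I'|)$ on the last round of $I'$. On each $r\notin E_{ii'}$ it puts mass $\|o_{i,r}\|+\|o_{i',r}\|$. Since $h$ is increasing and subadditive, the total mass is at most $D_i+D_{i'}$.

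Call the pair \emph{indebted} in round $t$ if $t\notin E_{ii'}$ and, for some $u<t$,
\begin{equation}\label{eq:debt}
\delta\big((u,t]\setminus E_{ii'}\big)\le\mathfrak m([u,t-1]).
\end{equation}
Take the last indebted round $t$ with a witness $u$, then the last indebted round $t'\le u$ with a witness $u'$, and so on. The intervals $(u,t],(u',t'],\dots$ cover all indebted rounds, while $[u,t-1],[u',t'-1],\dots$ are disjoint. Therefore
\begin{equation}\label{eq:pairsum}
\sum_{t:\ (i,i')\text{ indebted}}\delta_t\le D_i+D_{i'} .
\end{equation}

Next, suppose that $v$ has pair $(i,i')$, that $t\notin E_{ii'}$, that neither member raises an alarm at $v$ in round $t$, and that the pair is not indebted in round $t$. For $u<t$, split $\sum_{r=u}^{t-1}y_{v,r}$ into the rounds inside and outside $E_{ii'}$. Inside, apply \eqref{eq:cap} to each run; every run that meets $[u,t-1]$ also ends there. Outside, substitute $\tilde g=\nabla+\zeta+o$ and use the absence of alarms. This gives
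\[
\Big\|\sum_{r=u}^{t-1}y_{v,r}\Big\|\le|v|\Big(h(t-u)+\delta\big((u,t]\cap E_{ii'}\big)+\mathfrak m([u,t-1])\Big)<|v|\big(h(t-u)+\delta((u,t])\big),
\]
where the last step holds because \eqref{eq:debt} fails. So $v$ satisfies \eqref{eq:pass} with strict inequalities.

We claim that more than $\epsilon^2M^2/16$ pairs are indebted whenever $\delta_t>0$. Otherwise apply Lemma~\ref{le:forest}(b), with $G$ the indebted pairs and $B$ the clients that are marked or noisy. Of the $F/3$ trees it provides, at least $F/3-F/12=F/4$ contain no alarm raised by a client outside $B$. All safe nodes of these trees satisfy \eqref{eq:pass} strictly. Their roots would remain open under a slightly smaller $\delta_t$, which contradicts its minimality.

Summing \eqref{eq:pairsum} over all pairs now yields
\begin{equation}\label{eq:pardon}
\sum_t\delta_t\le\frac{2MD}{\epsilon^2M^2/16}=\frac{32D}{\epsilon^2M}.
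\end{equation}

\noindent\textbf{Step 5: Descending to an unmarked auditor.} Call $v$ \emph{exposed} in round $t$ if all its proper ancestors have marked labels. Roots are always exposed. Draw a root-to-leaf path according to $P_t$, and stop at the first unmarked label, or at the leaf if there is none. The nodes visited are exactly the exposed nodes of the path. Telescoping the reports along them and taking expectations gives
\begin{equation}\label{eq:split}
\phi_t(\hat g_t-\nabla_t)=\sum_{v\text{ exposed},\,|v|\ge1}c(v)\,y_{v,t}+\sum_{i\text{ unmarked}}\alpha_{i,t}\,\phi_t(\zeta_{i,t}+o_{i,t})+\mathrm{rem}_t .
\end{equation}
Here $\alpha_{i,t}$ is the total trust of the exposed nodes labelled $i$. The term $\mathrm{rem}_t$ is the sum of $P_t(v)\phi_t(\tilde g_{i(v),t}-\nabla_t)$ over the exposed leaves with marked labels.

The nodes of depth $j$ have total capacity $4\cdot2^j$. For $B=\cB_{t-1}$, each set in Lemma~\ref{le:forest}(a) therefore has capacity at most
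\begin{equation}\label{eq:capacity}
\tfrac8M(1-2\epsilon)^j .
\end{equation}
We sum the three terms of \eqref{eq:split} over $t\in I$, beginning with the last.

By \eqref{eq:capacity}, $\|\mathrm{rem}_t\|\le56\tau|\cB_{t-1}|(1-2\epsilon)^m/M$. Since $(1-2\epsilon)^m\le1/T$, these terms add up to at most $56\tau/M$ per episode, and so to at most $D/M$.

By \eqref{eq:capacity} again, $\alpha_{i,t}\le4/(\epsilon M)$. The terms with $o_{i,t}$ thus contribute at most $4D/(\epsilon M)$. The terms with $\zeta_{i,t}$ have predictable coefficients. Ordered by $t$ and then by $i$, they form one martingale with $MT$ steps. By Lemma~\ref{le:tail} with $x=\log(10/\xi)$, except with probability $\xi/5$, their sum over every interval has norm at most
\[
\frac{16}{\epsilon M}\big(\sigma\sqrt{MTx}+\tau x\big)\le\frac{16}\epsilon T\Ds .
\]

For the first term of \eqref{eq:split}, apply \eqref{eq:cap} to each maximal run of rounds in which $v$ is exposed, intersected with $I$. The children of a node together have twice its capacity. Hence in any round the exposed nodes of depth $j\ge1$ have capacity at most $8(1-2\epsilon)^{j-1}$. The pardons in \eqref{eq:cap} contribute at most
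\[
\sum_{j\ge1}8j(1-2\epsilon)^{j-1}\sum_t\delta_t=\frac2{\epsilon^2}\sum_t\delta_t\le\frac{64D}{\epsilon^4M},
\]
by \eqref{eq:pardon}.

It remains to bound the terms $2h(\cdot)$. When a run of exposure of $v$ begins, a marked run begins for the label of some proper ancestor, and it contains the run of exposure. Charge the latter to the corresponding episode $e$. A node is charged to $e$ at most once, for an amount of at most $2c(v)|v|h(\ell_e)$. All nodes charged to $e$ are exposed in the same round and have a proper ancestor labelled with the client of $e$. By \eqref{eq:capacity}, those of depth $j$ have capacity at most $\frac{16j}M(1-2\epsilon)^{j-1}$. The total is at most
\[
\sum_e2h(\ell_e)\sum_{j\ge1}\frac{16j^2}M(1-2\epsilon)^{j-1}\le\frac{4D}{\epsilon^3M}.
\]
Adding these bounds and using \eqref{eq:D} proves the lemma.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:stage}}

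Index the rounds of the stage by $r$, and put $e_r=\hat g_r-\nabla_r$ and $E=\sqrt3T_s\mathcal E$. The three components of \eqref{eq:phi} show that on every interval of the stage
\begin{equation}\label{eq:three}
\Big\|\sum re_r\Big\|\le E,\qquad\Big|\sum r\frac{\langle e_r,z_{r-1}-z_0\rangle}{\varrho_{r-1}}\Big|\le E,\qquad\sum r^2\|e_r\|^2\le E^2 .
\end{equation}

Let $\Phi_r=\frac{r(r+1)}2(\cL(w_r)-\cL(w^*))$. By \eqref{eq:step}, $w_r-x_r=\frac2{r+1}(z_r-z_{r-1})$. Smoothness at $x_r$, followed by convexity at $w_{r-1}$ and $w^*$, gives
\[
\Phi_r\le\Phi_{r-1}+r\langle\nabla_r,z_r-w^*\rangle+L\|z_r-z_{r-1}\|^2 .
\]
The projection step and Young's inequality give
\begin{align*}
r\langle\hat g_r,z_r-w^*\rangle&\le\tfrac\gamma2\big(\|z_{r-1}-w^*\|^2-\|z_r-w^*\|^2-\|z_r-z_{r-1}\|^2\big),\\
r\langle e_r,z_{r-1}-z_r\rangle&\le r^2\|e_r\|^2/\gamma+\tfrac\gamma4\|z_r-z_{r-1}\|^2 .
\end{align*}
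Let $b=\|z_0-w^*\|$. Since $\gamma\ge4L$, summing these inequalities yields
\[
\Phi_r+\frac\gamma2\|z_r-w^*\|^2\le\frac\gamma2b^2+\sum_{u\le r}u\langle e_u,w^*-z_{u-1}\rangle+\frac{E^2}\gamma\le\frac\gamma2b^2+Eb+E\varrho_{T_s}+\frac{E^2}\gamma .
\]
In the last step we split $w^*-z_{u-1}$ at $z_0$ and used \eqref{eq:three}, with summation by parts against the nondecreasing sequence $\varrho$.

Put $\bar b=\max_r\|z_r-w^*\|$ and $\omega=E/\gamma$. As $\varrho_{T_s}\le\bar b+b$, we obtain $\bar b^2\le b^2+4\omega b+2\omega\bar b+2\omega^2$, so that $\bar b\le b+3\omega$. Substituting back gives $\Phi_{T_s}\le\frac\gamma2(b+3\omega)^2$. Strong convexity gives $\Phi_{T_s}\ge\frac14\mu T_s^2\|w_{T_s}-w^*\|^2$. With $\gamma=\mu T_s^2/32$ we conclude that $\|w_{T_s}-w^*\|\le(b+3\omega)/4$, and $3\omega/4=24\sqrt3\,\mathcal E/(\mu T_s)$.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:censor}}

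We work with pairs of positive densities satisfying $P_-(z)=P_+(-z)$. For such a pair let
\[
Z=\log\frac{P_+}{P_-},\qquad P^*=\max\{P_+,P_-\},\qquad Y=1-e^{-|Z|/2},
\]
\[
x=H^2=\int(\sqrt{P_+}-\sqrt{P_-})^2=\int Y^2P^*,\qquad
y=\int\frac{(\sqrt{P_+}-\sqrt{P_-})^4}{\sqrt{P_+P_-}}=\int\frac{Y^4}{1-Y}P^* .
\]
The measure $P^*$ has mass at most $2$.

\noindent\textbf{Step 1: Censoring.} Let $E(t)=\int(e^{-t}P_+-P_-)_+$. This function is continuous, nonincreasing, and tends to $0$. Given a budget $\eta>0$, let $t$ be the least nonnegative number with $E(t)\le\eta$. Following Huber~\cite{huber}, replace the pair by
\[
P'_\pm=\frac{\max\{P_\pm,\,e^{-t}P_\mp\}}{1+E(t)} .
\]
This amounts to overwriting a draw from $P_\pm$ with probability $E(t)/(1+E(t))\le\eta$. If $t=0$, the two laws become equal.

Suppose that $t>0$, so that $E(t)=\eta$. Censoring replaces $Y$ by $\min\{Y,s\}$, where $s=1-e^{-t/2}$, and divides $P^*$ by $1+\eta$. Let $V=(Y-s)_+$ and $\bar H^2=\int\min\{Y,s\}^2P^*$. Then $H'\le\bar H\le\sqrt2s$ and
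\[
H^2=\bar H^2+2s\int VP^*+\int V^2P^*,\qquad
2\eta=\int(e^{-t}-e^{-|Z|})_+P^*\le2e^{-t/2}\int VP^* .
\]
Thus $\int VP^*\ge\eta e^{t/2}$, and $\int V^2P^*\ge\eta^2/2$ by Cauchy--Schwarz. Using $2s\ge\sqrt2\bar H$ for the first inequality below and $2se^{t/2}\ge t$ for the second, we get
\begin{equation}\label{eq:gain}
H'\le H-\eta/\sqrt2,\qquad H'^2\le H^2-\eta t .
\end{equation}

Censoring also multiplies $y/x^2$ by at most $1+\eta$. To see this, let $x(s)$ and $y(s)$ be the two integrals against $P^*$ with $\min\{Y,s\}$ in place of $Y$, and let $u(s)=P^*(Y>s)$. For almost every $s$,
\[
\dot x=2su,\qquad\dot y\ge\frac{4s^3u}{1-s},\qquad y\le\frac{s^2x}{1-s}.
\]
Hence $\dot y/y\ge2\dot x/x$, so $y(s)/x(s)^2$ is nondecreasing in $s$. Normalisation contributes the factor $1+\eta$.

\noindent\textbf{Step 2: Products.} The quantities $\int\sqrt{P_+P_-}=1-x/2$ and $\int P_+^{3/2}P_-^{-1/2}=1+(y+3x)/2$ are multiplicative. Two independent copies of a pair therefore have
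\[
x_2=2x-x^2/2,\qquad y_2=2y+(y+3x)^2/2+3x^2/2 .
\]
Call a pair \emph{regular} if $0<H\le\frac1{10}$ and $y\le10x^2$. For a regular pair these formulas give $y_2\le7x_2^2$. So the inequality $y\le10x^2$ survives doubling followed by censoring with $\eta\le\frac1{10}$. A Gaussian pair with $0<H\le\frac1{10}$ is regular, because it has $y=2(1-x/2)^{-3}-2-3x$.

For a regular pair, $\int_{Y>H/2}Y^2P^*\ge x/2$ and $\int Y^4P^*\le10x^2$. Cauchy--Schwarz gives $P^*(Y>H/2)\ge1/40$. Since $Y\le|Z|/2$, symmetry gives $P_+(Z>H)\ge1/80$. For $r$ independent copies, consider the event that $Z>H$ in each of them. At $t=rH/2$ the function $E$ of the product pair then satisfies
\begin{equation}\label{eq:hockey}
E(rH/2)\ge80^{-r}(e^{-t}-e^{-2t})\ge80^{-r}te^{-2t}\ge rHe^{-6r}.
\end{equation}

\noindent\textbf{Step 3: The construction.} Put $a_j=\eta_j=0$ for $j<0$, and define
\[
b_j=\sum_{i\ge j}a_i,\qquad\tilde a_j=\sum_{i\ge0}2^{-i/2}a_{j-i},\qquad\lambda_j=\sqrt{\log(e+b_j/\tilde a_j)},\qquad\theta=\frac1{17}\sum_ja_j\lambda_j .
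\]
Terms with $a_j=0$ are omitted from sums that involve $\lambda_j$.

Write each sample as the sum of $2^{j_0}$ independent $\mathcal N(\pm\theta2^{-j_0},2^{-j_0})$ increments, with $j_0$ so large that all levels used below exist. The pair of level $-j_0$ is that of one increment. The pair of level $j$ is obtained from two independent copies of level $j-1$ by censoring with budget $\eta_j$; nothing is censored if $\eta_j=0$. After the increments are summed, this is a procedure of the form in the lemma. It suffices to show that the two laws of level $J$ coincide.

Suppose they do not. Then they differ at every level, and \eqref{eq:gain} applies to every censoring. Let $H_j$ be the value of $H$ at level $j$, and let $\rho_j=2^{-j/2}H_j$. The Gaussian formula gives $\rho_{-j_0}\le\theta$. Doubling multiplies $H^2$ by at most $2$, so \eqref{eq:gain} gives
\begin{equation}\label{eq:basic}
\rho_j\le\rho_{j-1}-a_j/\sqrt2,\qquad\text{and hence}\qquad\rho_{j-1}\ge b_j/\sqrt2 .
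\end{equation}

We prove by induction that every level $j$ is regular and satisfies
\begin{equation}\label{eq:induct}
\rho_j\le\frac1{17}\sum_{i>j}a_i\lambda_i .
\end{equation}
We have $a_i\lambda_i\le\sqrt2b_i$ and $b_i\le\frac{3.42}{10}2^{-i/2}$. Thus \eqref{eq:induct} implies $H_j\le\frac1{10}$, and regularity then follows from Step~2. It remains to show that $\rho_{j-1}-\rho_j\ge a_j\lambda_j/17$ when $a_j>0$ and all lower levels are regular.

If $b_j/\tilde a_j<e^{16}$, then $\lambda_j\le4.1$ and \eqref{eq:basic} suffices. Otherwise choose $r=2^g\ge2$ with $e^{8r}\le b_j/\tilde a_j<e^{16r}$, so that $\lambda_j^2\le17r$. Before the censoring at level $j$, each of the two laws is within total variation distance $\chi=\sum_{i=1}^{g-1}2^i\eta_{j-i}$ of the product of $r$ copies of the corresponding law of level $j-g$. Moreover, by the definition of $\tilde a_j$ and by \eqref{eq:basic},
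\[
\eta_j+2\chi\le r2^{j/2}\tilde a_j,\qquad rH_{j-g}\ge\sqrt r\,2^{j/2}\rho_{j-1}\ge2^{j/2}b_j\ge e^{8r}2^{j/2}\tilde a_j .
\]
By \eqref{eq:hockey}, the pair about to be censored has
\[
E(rH_{j-g}/2)\ge rH_{j-g}e^{-6r}-2\chi>\eta_j .
\]
Its censoring threshold is therefore at least $rH_{j-g}/2\ge\sqrt r\,2^{j/2}\rho_{j-1}/2$. The second part of \eqref{eq:gain} gives $\rho_{j-1}^2-\rho_j^2\ge a_j\sqrt r\rho_{j-1}/2$, and so
\[
\rho_{j-1}-\rho_j\ge a_j\sqrt r/4\ge a_j\lambda_j/17 .
\]
This completes the induction. For $j=J$, \eqref{eq:induct} says that $H_J=0$, a contradiction.

\noindent\textbf{Step 4: The size of $\theta$.} Factor $ea/a_j=e\cdot(a/b_j)(b_j/\tilde a_j)(\tilde a_j/a_j)$ to get
\[
\sqrt{\log(ea/a_j)}\le1+\sqrt{\log(a/b_j)}+\lambda_j+\tilde a_j/a_j .
\]
We have $\sum_ja_j\sqrt{\log(a/b_j)}\le\int_0^a\sqrt{\log(a/u)}\,du\le a$ and $\sum_j\tilde a_j\le4a$. Since $\lambda_j\ge1$, it follows that $\sum_ja_j\sqrt{\log(ea/a_j)}\le7\sum_ja_j\lambda_j=119\,\theta$.\hfill$\square$

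\subsubsection{Proof of Theorem~\ref{th:upper}}

Apply Lemma~\ref{le:stage} to all stages, on the event of Lemma~\ref{le:aggregate}. Since $T_s\ge T/2^{s+2}$,
\[
\|w^T-w^*\|\le4^{-S}\|w^0-w^*\|+\frac{42\,\mathcal E}{\mu T}\sum_{s\ge0}4^{-s}2^{s+2}=4^{-S}\|w^0-w^*\|+\frac{336\,\mathcal E}{\mu T}.
\]
From $T_*\le13\sqrt{L/\mu}$ we get $4^{-S}\le4\exp(-\frac T{20}\sqrt{\mu/L})$. The resulting constant is $C\epsilon^{-4}\beta=O(\epsilon^{-4}\log(1/\epsilon))$.\hfill$\square$

\subsubsection{Proof of Theorem~\ref{th:minimax}}

(a) Let $\bar K=K+\log(10/\xi)$. By \eqref{eq:M} and $K\le pn$ we have $\bar K\le n$, so $\tau$ is admissible. By \eqref{eq:moment} we may take $\psi(\tau)=\sigma^k/\tau^{k-1}$. Every episode is a union of intervals of the profile, and an interval of scale $j$ has $h(\ell)\le2h(2^j)$. Hence, for any $\pi$,
\begin{equation}\label{eq:anypi}
\Da+\Ds\le\frac{2\sigma}n\sum_{j:A_j>0}A_j\sqrt{\log\frac e{\pi_j}}+\frac{C\sigma}{\sqrt\epsilon}\Big(\frac{\bar K}n\Big)^{1-1/k}+\sigma\sqrt{\frac{\log(10/\xi)}n}.
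\end{equation}
Now use $(\bar K/n)^{1-1/k}\le(K/n)^{1-1/k}+\sqrt{\log(10/\xi)/n}$, the choice $\pi_j=A_j/A$, and Theorem~\ref{th:upper}.

(b) Take $f(w;X)=\frac\mu2\|w\|^2-X\langle w,u\rangle$, with $X$ real and $u$ a unit vector. Then $w^*=(\E X/\mu)u$. It suffices to treat the three terms of \eqref{eq:rate} separately. We describe Gaussian samples with variance $1$; multiplying them by $\sigma/\sqrt k$ ensures \eqref{eq:moment}.

\noindent\textbf{Sampling term:} With no attack, the Kullback--Leibler divergence between $n$ samples of $\mathcal N(\theta,1)$ and of $\mathcal N(-\theta,1)$ is $2n\theta^2$. By the Bretagnolle--Huber inequality~\cite[Thm.~2.2]{tsybakov}, every test errs with probability at least $\frac14e^{-2n\theta^2}$ under one of the two laws. Choose $2n\theta^2=\log(1/(4\xi))\ge c\log(10/\xi)$.

For the other two terms we may assume that $K\ge1$. We give two clean distributions and random attacks that make the observed data identically distributed. For one of the two, the estimator then misses by at least half the distance between the minimisers with probability at least $\frac12$. The adversary draws its attack in advance and cancels it if it violates the profile or the bound $|\cB_t|\le pM$. We show that each violation has probability at most $\frac18$, so the estimator still misses with probability at least $\frac14\ge\xi$.

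Both attacks treat clients independently and overwrite a given sample with probability at most $p/16$. If $pM\ge\log(8Q)$, Chernoff's bound shows that $|\cB_t|>pM$ for some $t$ with probability at most $Q(e/16)^{pM}\le\frac18$. If $K\le pM$, conforming to the profile already implies $|\cB_t|\le pM$. Only the profile remains to be checked.

\noindent\textbf{Tail term:} Let $\eta=K/(16n)\le p/16$. In the first problem $X=0$. In the second, $X=\frac\sigma2\eta^{-1/k}$ with probability $\eta$ and $X=0$ otherwise. Both satisfy \eqref{eq:moment}, and their means differ by $\frac\sigma2\eta^{1-1/k}$. In the first problem the adversary imitates the second by overwriting each sample independently with probability $\eta$. It overwrites more than $K$ samples with probability at most $\frac1{16}$.

\noindent\textbf{Entropy term:} Let $j^*=\lfloor2\log_2A\rfloor$. All scales with $K_j\ge1$ have $j\le j^*$. Retain those with $A_j\ge2^{-(j^*-j)/4}A/16$.

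Since $\sum_{i\ge0}2^{-i/4}<6.3$, the retained scales have total mass $A'\ge A/2$. Since $u\sqrt{\log(e/u)}$ increases on $(0,1]$, the other scales contribute at most $CA$ to $\mathcal C(\bK)$. Therefore
\[
\sum_{j\text{ retained}}A_j\sqrt{\log(eA'/A_j)}\ge c\,\mathcal C(\bK).
\]
A retained scale has $K_j\ge2^{(j^*-j)/4}/16$, so the sum of $1/K_j$ over retained scales is at most $101$.

Apply Lemma~\ref{le:censor} with $\eta_j=10^{-4}2^jK_j/n$ on retained scales and $\eta_j=0$ elsewhere. Then $\sum_j\eta_j\le10^{-4}p$ and $\theta\ge c\,\mathcal C(\bK)/n$. For each client run the procedure twice independently, and keep the first $Q$ of the $2^{J+1}\le2Q$ samples. The observed data have the same law for both signs.

The number of overwritten blocks of a retained scale $j$ is binomial with mean at most $2\cdot10^{-4}K_j$. By Chebyshev's inequality it exceeds $K_j$ with probability at most $3\cdot10^{-4}/K_j$. These probabilities add up to less than $\frac18$.\hfill$\square$

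\subsubsection{Proof of Corollary~\ref{co:static}}

Regard each attacker as compromised from its first attack until the end, so that there are at most $pM$ episodes. Put all weight of $\pi$ on $j=\lfloor\log_2T\rfloor$, which gives $\Lambda(T)\le2$. Let $b=\lfloor Q/T\rfloor$, so that $Q/2\le bT\le Q$, and let $\bar p=p+\log(10/\xi)/M\in[1/M,1]$. We apply Theorem~\ref{th:upper} with noise level $\sigma/\sqrt b$ and
\[
b\tau=4\epsilon^{-1/2}\sigma\big(\sqrt Q+(Q/\bar p)^{1/k}\big).
\]

Let $\Sigma$ be a sum of $b$ independent centred vectors with $k$-th moments at most $\sigma^k$. For $k>2$, the Fuk--Nagaev inequality of Einmahl and Li~\cite{einmahl} gives
\[
\mathbb P\big(\|\Sigma\|\ge2\sigma\sqrt b+u\big)\le e^{-u^2/(3b\sigma^2)}+C_kb\sigma^k/u^k\qquad(u>0),
\]
with $C_k$ depending only on $k$. For $k=2$ the same follows from Chebyshev's inequality. We have $b\tau\ge4\sigma\sqrt b$ and $(b\tau)^2\ge12b\sigma^2T$. Integrating the tail from $b\tau$ shows that we may take
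\[
\psi(\tau)=2\tau e^{-T}+C_k'\sigma(\bar p/Q)^{1-1/k}.
\]
Since $T\ge2\log M$, we have $e^{-T}\le1/(MT)\le\bar p/T$. Thus $\Da+\Ds$ is at most a constant, depending on $k$, times
\[
\frac{\tau\bar p}T+\frac{p\sigma}{\sqrt Q}+\sigma\sqrt{\frac{\log(10/\xi)}{MQ}}+\sigma\Big(\frac{\bar p}Q\Big)^{1-1/k}.
\]
Here $\tau\bar p/T\le8\epsilon^{-1/2}\sigma(\bar p/\sqrt Q+(\bar p/Q)^{1-1/k})$. The contribution of $\bar p-p$ is absorbed by the third term.\hfill$\square$

\subsubsection{Proof of Corollary~\ref{co:adaptive}}

We use the pairwise selection rule of Goldenshluger and Lepski~\cite{lepski}. A \emph{hypothesis} is a triple $\mathsf h=(K',\mathcal C',\pi)$. Here $K'\le n/2$ and $\mathcal C'\le n^2$ are nonnegative integers, and $\pi_0,\dots,\pi_J$ are positive multiples of $1/(2J+2)$ with sum at most $1$. There are at most $4^{J+1}$ such $\pi$, and at most $n^5$ hypotheses. Put
\[
R(\mathsf h)=e^{-\frac Q{20}\sqrt{\mu/L}}D_0+\frac\sigma\mu\Big[\sqrt{\log(10/\xi')/n}+(K'/n)^{1-1/k}+\mathcal C'/n\Big].
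\]

Call $\mathsf h$ \emph{true} if the attack's own profile has $K\le K'$ and $\sum_jA_j\sqrt{\log(e/\pi_j)}\le\mathcal C'$. Taking $\pi_j=\max\{1,\lceil(J+1)A_j/A\rceil\}/(2J+2)$, or any $\pi$ if $K=0$, gives a true hypothesis $\mathsf h_0$ with $K'=K$ and $\mathcal C'\le2\mathcal C(\bK)+1$.

For each ordered pair $(\mathsf h,\mathsf h')$ run one copy of the scheme. It uses the average of the two weight vectors, and the $\tau$ of Theorem~\ref{th:minimax}(a) for $\xi'$ and the larger of the two episode counts. Call its output $w_{\mathsf h,\mathsf h'}$. With probability at least $1-\xi$, Theorem~\ref{th:upper} holds for all copies. By the computation in \eqref{eq:anypi}, whenever $\mathsf h$ or $\mathsf h'$ is true,
\[
\|w_{\mathsf h,\mathsf h'}-w^*\|\le C_\epsilon\big(R(\mathsf h)+R(\mathsf h')\big).
\]

Call $\mathsf h$ \emph{consistent} if $\|w_{\mathsf h,\mathsf h}-w_{\mathsf h,\mathsf h'}\|\le3C_\epsilon(R(\mathsf h)+R(\mathsf h'))$ for all $\mathsf h'$. Output $w_{\mathsf h,\mathsf h}$ for a consistent $\mathsf h$ of least $R$, or $w^0$ if there is none. True hypotheses are consistent, so $R(\mathsf h)\le R(\mathsf h_0)$. Comparing the output with $w_{\mathsf h,\mathsf h_0}$ bounds its error by $8C_\epsilon R(\mathsf h_0)$.\hfill$\square$

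\end{document}
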